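# Non-singular log-Normal vectors in the multivariate Thorin class: correlated pairs with large variances, but no larger blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thorin proved in 1977 that the log-Normal distribution is a generalized gamma convolution. Laverny, Masiello, Maume-Deschamps and Rullière left open whether log-Normal vectors belong to the multivariate Thorin class. Let $\Sigma$ be the covariance matrix of the logarithms, assumed non-singular. We prove that a log-Normal pair with $0<\Sigma_{12}<\min(\Sigma_{11},\Sigma_{22})$ belongs to the class once $\Sigma$ is multiplied by a large enough constant, and we give its Thorin density as a contour integral. Conversely, whatever the variances, a non-singular log-Normal vector in the class splits into independent blocks of size at most two, which satisfy the non-strict form of these inequalities. It follows that every bivariate Gaussian copula with positive correlation is exactly the copula of a generalized gamma convolution. Pairs with moderate variances, and the boundary case $\Sigma_{12}=\min(\Sigma_{11},\Sigma_{22})$, remain undecided.

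## 1. Introduction

The generalized gamma convolutions (GGC) are the weak limits of sums of independent gamma variables. They owe much of their reputation to Thorin's theorem [13], which places the log-Normal distribution among them and thereby shows that it is infinitely divisible. Bondesson's book [3] develops the univariate theory. Closure under independent products came later [5], and powers are studied in [14].

The multivariate class $\mathcal G_d$ consists of the limits of additive models with independent gamma factors and non-negative loadings [2, 4, 12]. Laverny, Masiello, Maume-Deschamps and Rullière [10] made it a statistical model, and further estimators were proposed in [8, 9]. The first multivariate test case of [10] is a correlated log-Normal pair. The fit is good, and the authors point out that it is unknown whether log-Normal vectors lie in $\mathcal G_d$. The answer decides whether the approximation error can be made arbitrarily small by adding gamma factors.

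The closest earlier result is Bondesson's product theorem [5]. It shows that non-negative linear combinations of log-Normal variables with one common multiplicative factor are univariate GGC. This does not settle the question. In dimension one, the Thorin measure can be read from the argument of the Laplace transform on the negative axis. In dimension two, the same argument gives only the masses of half-planes, and a signed measure can have all its projections positive.

We consider here a vector $\boldsymbol X=(e^{Y_1},\dots,e^{Y_d})$, where $\boldsymbol Y$ is Gaussian with non-singular covariance $\Sigma$, and we prove two results.

- If $d=2$ and $0<\Sigma_{12}<\min(\Sigma_{11},\Sigma_{22})$, then $(X_1^\lambda,X_2^\lambda)\in\mathcal G_2$ for all large enough $\lambda$ (Theorem 3.1.1). To our knowledge, no non-singular correlated log-Normal vector was previously known to be in the class.
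- If $\boldsymbol X\in\mathcal G_d$, then each coordinate is correlated with at most one other, and $0\le\Sigma_{ij}\le\Sigma_{ii}$ for all $i,j$ (Theorem 2.2.1). No restriction on the variances is needed here.

Apart from the boundary case $\Sigma_{ij}=\Sigma_{ii}$, this determines which non-singular log-Normal vectors have a power in the Thorin class. We do not compute the threshold on $\lambda$, and we do not decide the case of moderate variances.

The main proof writes the candidate Thorin density as a Hankel integral of a third mixed derivative of the log-Laplace transform. In the bulk, its positivity comes from a correlation inequality of Griffiths–Hurst–Sherman type, in the spirit of [6]. In the tails, the density is far smaller than the integrand, and we remove the cancellations one variable at a time.

Section 2 fixes notations and proves the restrictions on $\Sigma$. Section 3 constructs the Thorin measure. Section 4 gives some consequences, and Section 5 concludes. Auxiliary proofs are in Appendix A.

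## 2. Log-Normal vectors and gamma convolutions classes

Bold letters denote vectors, $|\cdot|$ is the maximum norm, and $x^+=\max(x,0)$. Rescaling coordinates preserves $\mathcal G_d$, so we take $\boldsymbol Y$ centered and write $\boldsymbol X\sim LN_d(\Sigma)$. The matrix $\Sigma$ is always positive definite.

### 2.1. Definitions and first properties

**Definition 2.1.1 ($\mathcal G_d$).** A random vector $\boldsymbol X$ in $\mathbb R_+^d$ belongs to $\mathcal G_d$ if, for a drift $\boldsymbol\delta\in\mathbb R_+^d$ and a positive measure $\nu$ on $\mathbb R_+^d$, called the Thorin measure,
$$-\ln \mathbb E\,e^{-\langle \boldsymbol t,\boldsymbol X\rangle}=\langle\boldsymbol\delta,\boldsymbol t\rangle+\int\ln(1+\langle \boldsymbol s,\boldsymbol t\rangle)\,\nu(d\boldsymbol s),\qquad \boldsymbol t\in\mathbb R_+^d .$$

These laws are the weak limits of those with $\boldsymbol\delta=\boldsymbol 0$ and finitely many atoms. Sub-vectors of a vector in the class are again in the class.

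We use logarithmic coordinates, with one additional variable. For $\boldsymbol u=(u_0,\dots,u_d)$, set
$$L(\boldsymbol u)=\mathbb E\exp\Big(-\sum_{j=1}^d e^{u_j-u_0}X_j\Big),\qquad \psi=-\ln L,\qquad D_j=\frac{\partial}{\partial u_j}.$$

**Property 2.1.2 (Alternating signs).** Let $\boldsymbol X\in\mathcal G_d$ and $j\ge1$. If $i_1,\dots,i_r$ are distinct elements of $\{0,\dots,d\}\setminus\{j\}$, then
$$(-1)^rD_{i_1}\cdots D_{i_r}D_j\psi\ge0 .$$

*Proof.* With $t_i=e^{u_i}$, we have
$$\frac{D_j\psi}{t_j}=\frac{\delta_j}{t_0}+\int \frac{s_j\,\nu(d\boldsymbol s)}{t_0+s_1t_1+\dots+s_dt_d}.$$
Differentiate under the integral. ∎

These inequalities are equivalent to inequalities on finite differences, so they pass to pointwise limits.

We also need the univariate transform, whose asymptotics are studied in [1]. Let $g_\tau$ be the centered Gaussian density with standard deviation $\tau$, and set
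$$\ell_\tau(v)=\int_{\mathbb R} g_\tau(z-v)\,e^{-e^z}dz,\qquad V_\tau=-\ln\ell_\tau .$$
Thus $\ell_\tau(\ln t)$ is the Laplace transform of a log-Normal variable. The function $\ell_\tau$ is entire. Since $|g_\tau(x+i\theta)|=e^{\theta^2/2\tau^2}g_\tau(x)$,
$$|f(v)|\le 2f(\Re v)\quad\text{for } f\in\{g_\tau,\ \ell_\tau,\ 1-\ell_\tau\}\text{ and }|\Im v|\le\tau. \tag{2.1}$$

**Lemma 2.1.3 (The univariate transform).** Write $V=V_\tau$ and $\xi(x)=V'''(x^+)$.

1. For every $\tau>0$, we have $V'>0$, $0<V''<\tau^{-2}$ and $V'''>0$ on $\mathbb R$.

Moreover, there are absolute constants $\varepsilon,c,C>0$ such that, for $\tau$ large enough:

2. $V'(0)\le C/\tau$, and $V''\ge c\tau^{-2}$ on $[0,\infty)$.
3. $V$ is holomorphic for $|\Im v|\le\varepsilon\tau$, where $|V''(v)|\le C\tau^{-2}$ and $|V'''(v)|\le C\xi(\Re v)$.
4. $\xi(x')\le e^{C|x'-x|/\tau}\xi(x)$ for real $x,x'$.

*Proof.* See Appendix A. ∎

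By point 1, $V''$ is bounded and not constant on $\mathbb R$. It is therefore **not convex**. This is the obstruction used in the next subsection.

### 2.2. Restrictions on the covariance matrix

**Theorem 2.2.1 (Necessary conditions).** If $LN_d(\Sigma)\in\mathcal G_d$, then $0\le\Sigma_{ij}\le\Sigma_{ii}$ for all $i,j$, and each row of $\Sigma$ has at most one non-zero off-diagonal entry.

*Proof.* We fix $j\ge1$ and use a strong exponential tilt to freeze the other coordinates. Let $J=\{1,\dots,d\}\setminus\{j\}$, $Q=\Sigma^{-1}$ and $\boldsymbol k=Q\boldsymbol 1$. Given $\boldsymbol Y_J$, the variable $Y_j$ has mean $\sum_{i\in J}\beta_iY_i$ and variance $\tau^2$, where $\beta_i=-Q_{ij}/Q_{jj}$ and $\tau^2=1/Q_{jj}$. Set $V=V_\tau$ and
$$\beta_0=1-\sum_{i\in J}\beta_i=k_j/Q_{jj}.$$

Translate $(u_1,\dots,u_d)$ by $N\Sigma\boldsymbol 1_J+(\ln N)\boldsymbol 1_J$, and call $\psi_N$ the translated function. Let $\tilde g$ be the density of $\boldsymbol Y_J$. Substitute $\boldsymbol Y=\boldsymbol z+u_0\boldsymbol 1-N\Sigma\boldsymbol 1_J$ and integrate out $z_j$. Up to a factor depending only on $N$ and $u_0$, this gives
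$$e^{-\psi_N(\boldsymbol u)}\ \propto\ \int_{\mathbb R^J}\tilde g(\boldsymbol z+u_0\boldsymbol 1)\,\ell_\tau(\eta)\prod_{i\in J}e^{N(z_i-e^{z_i+u_i})}\,d\boldsymbol z,$$
where $\eta=u_j-\beta_0u_0+\sum_{i\in J}\beta_iz_i$.

Let $\mathbb E_N$ be the expectation under the normalized integrand. The product over $J$ is proportional to a product of log-gamma densities of shape $N$. The other factors are bounded, continuous and positive. Hence the variables $\sqrt N(z_i+u_i)$ converge, with all their moments, to independent standard Gaussians. As $V'$ is Lipschitz,
$$D_j\psi_N=\mathbb E_NV'(\eta)\longrightarrow V'(\eta_*),\qquad \eta_*=u_j-\beta_0u_0-\sum_{i\in J}\beta_iu_i .$$
Property 2.1.2 with $r=1$ gives $\beta_i\ge0$ for all $i\in J\cup\{0\}$. Since $j$ was arbitrary, $\boldsymbol k\ge\boldsymbol 0$. Applied to a pair of coordinates, this gives $0\le\Sigma_{ij}/\Sigma_{ii}\le1$.

Suppose now that some row has two non-zero off-diagonal entries. Passing to a sub-vector, we may assume that $d=3$ and that $\Sigma$ is irreducible. Then $Q$ is irreducible too, and we can label the coordinates so that $j=3$ and $\beta_1,\beta_2>0$.

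Property 2.1.2 with $r=3$ gives $\beta_0\beta_1\beta_2V''''\ge0$ on $\mathbb R$. Since $V''$ is not convex, $\beta_0=0$, that is, $k_3=0$. Then $\eta$ does not depend on $u_0$, and $\Sigma\boldsymbol k=\boldsymbol 1$ yields $\Sigma_{JJ}^{-1}\boldsymbol 1=(k_1,k_2)$. At the next order in $N$,
$$-N\,D_0D_3\psi_N=N\operatorname{Cov}_N\big(V'(\eta),\,k_1z_1+k_2z_2\big)\longrightarrow(\beta_1k_1+\beta_2k_2)\,V''(\eta_*).$$
The constant is positive because $\boldsymbol k\ne\boldsymbol 0$. By Property 2.1.2, $D_1D_2$ of the left side is non-negative. So $V''$ is convex, a contradiction. ∎

Only correlated pairs remain, and we now turn to them.

## 3. Construction of a Thorin measure in dimension two

### 3.1. A formula for the Thorin density

When $0<\Sigma_{12}<\min(\Sigma_{11},\Sigma_{22})$, define $\sigma_0,\sigma_1,\sigma_2>0$ by
$$\sigma_0^2=\Sigma_{12},\qquad \sigma_1^2=\Sigma_{11}-\Sigma_{12},\qquad\sigma_2^2=\Sigma_{22}-\Sigma_{12}.$$

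**Theorem 3.1.1 (Bivariate Thorin theorem for large variances).** For every $A\ge1$ there is $\sigma_*(A)<\infty$ with the following property. If $\sigma\ge\sigma_*(A)$ and $\sigma_0,\sigma_1,\sigma_2\in[\sigma,A\sigma]$, then $LN_2(\Sigma)\in\mathcal G_2$. The drift is zero, and the Thorin measure is
$$\nu(d\boldsymbol s)=m(0,-\ln s_1,-\ln s_2)\,\frac{ds_1\,ds_2}{s_1s_2}\quad\text{on }(0,\infty)^2, \tag{3.1}$$
where the function $m$, defined in (3.2) below, is continuous and strictly positive.

The proof occupies the rest of the section. From now on $A$ is fixed and $\sigma$ is large. The constants $c,C$, and those in $O(\cdot)$, depend only on $A$ unless a subscript says otherwise. The same holds for a small constant $\varepsilon$, which we reduce finitely many times. We write $g_j,\ell_j,V_j,\xi_j$ for the functions of Section 2.1 with $\tau=\sigma_j$, and we set
$$\bar g_j(x)=g_j(\min(x,0)).$$

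**Definition 3.1.2 (Regular functions).** A function $F$ is *regular* at $\boldsymbol a\in\mathbb R^3$ if, on the complex polydisc $|\boldsymbol u-\boldsymbol a|\le\varepsilon\sigma$, it is holomorphic, has no zero, is positive at real points, and satisfies $|\nabla^2\ln F|\le C\sigma^{-2}$.

On this polydisc, a regular function satisfies $|F(\boldsymbol u)|\ge cF(\Re\boldsymbol u)$. We often use the following consequence of Cauchy's inequalities.

> **(R)** Let $F$ be regular at $\boldsymbol a$. Let $\tilde F$ be holomorphic, real at real points, and such that $|\tilde F/F-1|\le\frac12$ on the polydisc. Then $\tilde F$ is regular at $\boldsymbol a$, with half the radius, and $\nabla\ln\tilde F(\boldsymbol a)=\nabla\ln F(\boldsymbol a)+O(1/\sigma)$.

The pair $\boldsymbol Y$ has the law of $(Z_0+Z_1,Z_0+Z_2)$, where the $Z_j$ are independent with densities $g_j$. Therefore $L=I[\ell_1,\ell_2]$, where
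$$I[f_1,f_2](\boldsymbol u)=\int_{\mathbb R}g_0(y+u_0)\,f_1(y+u_1)\,f_2(y+u_2)\,dy .$$
These integrals are unchanged when the same real number is added to the three coordinates.

**Lemma 3.1.3 (One-factor integrals).** Let $f_0=g_0$ and $f_j\in\{1,g_j,\ell_j\}$ for $j=1,2$. Put $W_j=-\ln f_j$ and $I=I[f_1,f_2]$. For real $\boldsymbol a$, let $y_*$ be the mode of the integrand. It is a $1$-Lipschitz function of $\boldsymbol a$, and the following hold.

1. $I$ is regular at $\boldsymbol a$, and $-D_j\ln I(\boldsymbol a)=W_j'(y_*+a_j)+O(1/\sigma)$.
2. Let $\mu_{\boldsymbol u}$ be the integrand divided by $I(\boldsymbol u)$. For $|\boldsymbol u-\boldsymbol a|\le\varepsilon\sigma$,
$$|\mu_{\boldsymbol u}(y)|\le C\sigma^{-1}e^{-c(y-y_*)^2/\sigma^2},\qquad \mu_{\boldsymbol a}(y)\ge c\sigma^{-1}e^{-C(y-y_*)^2/\sigma^2}.$$
3. Suppose that $y_*+a_j\le K\sigma$ for each $j\ge1$ such that $f_j=g_j$. Replacing these $g_j$ by $\bar g_j$ multiplies $I(\boldsymbol a)$ by at most $C_K$.

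*Proof.* See Appendix A. ∎

In particular, $\psi$ is holomorphic on the tube $|\Im\boldsymbol u|\le\varepsilon\sigma$. Its derivatives of order $r=2,3,4$ are $O(\sigma^{-r})$ there.

We invert Laplace transforms along Hankel's contour, written in the logarithmic variable. Let $\gamma$ be the polygonal path from $+\infty-i\pi$ to $-i\pi$, then to $i\pi$, then to $+\infty+i\pi$. For $f$ holomorphic with polynomial growth on a horizontal strip containing $u+\gamma$, set
$$\mathcal Hf(u)=\frac1{2\pi i}\int_\gamma e^{e^w}f(u+w)\,dw,\qquad \mathcal Kf=\mathcal H(f'),$$
$$\Delta f(u)=\frac{f(u+i\pi)-f(u-i\pi)}{2\pi i}.$$

**Lemma 3.1.4 (Hankel integrals).**

1. If $f$ is bounded, then $\int_0^\infty e^{-xt}\,\mathcal Hf(-\ln x)\,dx=f(\ln t)/t$ for $t>0$.
2. $\mathcal Kf(u)=\int_0^\infty e^{-r}\Delta f(u+\ln r)\,dr$.
3. For $p\ge0$, let $\omega_p=(1+p)^p/\Gamma(1+p)$, and define on $\gamma$ the complex measure $\kappa_p(dw)=(2\pi i\,\omega_p)^{-1}e^{(1+p)e^w-pw}dw$. Then
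$$\mathcal Hf(u)=\omega_p\int_\gamma f\big(u+\ln(1+p)+w\big)\,e^{pw}\,\kappa_p(dw).$$
Uniformly in $p$, we have $\omega_p\ge c$, and $\kappa_p$ has mass $1$ and bounded total variation. On the two half-lines, its density is at most $C\exp(-e^{\Re w})$ in modulus.
4. $\mathcal K\ell_j=-g_j$, and $\int_0^\infty e^{-r}|\Delta\ell_j(v+\ln r)|\,dr\le C\bar g_j(\Re v)$ for $|\Im v|\le\sigma$.

*Proof.* See Appendix A. ∎

A subscript on $\mathcal H$, $\mathcal K$ or $\Delta$ indicates the variable on which the operator acts. Define
$$\Theta=D_0D_1D_2\psi,\qquad m=\mathcal H_0\mathcal H_1\mathcal H_2\Theta=\mathcal K_0\mathcal K_1\mathcal K_2\psi. \tag{3.2}$$
On $\mathbb R^3$, the function $m$ is real, bounded and continuous.

**Property 3.1.5 (Inversion).** If $m\ge0$ on $\mathbb R^3$, then $LN_2(\Sigma)\in\mathcal G_2$, with zero drift and Thorin measure (3.1).

*Proof.* Let $\Psi(t_0,t_1,t_2)=\psi(\ln t_0,\ln t_1,\ln t_2)$. Apply Lemma 3.1.4(1) in each variable, then substitute $\boldsymbol x=x_0(1,s_1,s_2)$:
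$$\partial_0\partial_1\partial_2\Psi=\int_{\mathbb R_+^3}e^{-\langle\boldsymbol x,\boldsymbol t\rangle}m(-\ln\boldsymbol x)\,d\boldsymbol x=\int\frac{2s_1s_2\,\nu(d\boldsym s)}{(t_0+s_1t_1+s_2t_2)^3}.$$

Since $\boldsymbol X$ has second moments, $\partial_1\partial_2\Psi\to0$ as $t_0\to\infty$. Also $\partial_1\Psi\to0$ as $t_2\to\infty$. Indeed,
$$D_1\psi=\int V_1'(y+u_1)\,\mu_{\boldsymbol u}(y)\,dy,$$
the mode of $\mu_{\boldsymbol u}$ tends to $-\infty$ as $u_2\to\infty$, and $V_1'$ is increasing, Lipschitz and vanishes at $-\infty$.

Integrating to infinity in $t_0$ and then in $t_2$, Tonelli's theorem gives
$$\partial_1\Psi=\int \frac{s_1\,\nu(d\boldsymbol s)}{t_0+s_1t_1+s_2t_2},$$
and symmetrically for $\partial_2\Psi$. Set $t_0=1$ and integrate along the segment from $(0,0)$ to $(t_1,t_2)$. ∎

It remains to prove that $m>0$. For real $\boldsymbol a$, let $y_*$ be the mode of the integrand of $L$, and put
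$$v_j(\boldsymbol a)=a_j+y_*,\qquad j=1,2.$$
These functions are $2$-Lipschitz. We say that $\boldsymbol a$ is *normalized* if $y_*=0$, which a common translation of the coordinates always achieves. We treat first the points where $v_1/\sigma$ and $v_2/\sigma$ are bounded below.

### 3.2. Positivity in the bulk

**Property 3.2.1 (Bulk).** Fix $K\ge0$. For $\sigma$ large enough, depending on $A$ and $K$, we have $m(\boldsymbol a)>0$ whenever $v_1(\boldsymbol a),v_2(\boldsymbol a)\ge-K\sigma$.

*Proof.* Set $\Xi(\boldsymbol a)=\xi_1(v_1(\boldsymbol a))+\xi_2(v_2(\boldsymbol a))$. We show that $\Theta\ge c_K\Xi$, and that $\Theta$ varies slowly on this scale.

Let $\chi=-D_1D_2\psi$, so that $\Theta=-D_0\chi$. For real $y,y'$, set
$$h_0=\sigma_0^{-2},\qquad h_j=\int_0^1V_j''\big(u_j+y+\theta(y'-y)\big)\,d\theta\quad(j=1,2),\qquad h=h_0+h_1+h_2 .$$
Write $\mu=\mu_{\boldsymbol u}$ for the normalized integrand of $L$. The function $\chi$ is the covariance of $V_1'(y+u_1)$ and $V_2'(y+u_2)$ under $\mu$. By integration by parts, the covariance of $y$ and $-(\ln\mu)'(y)$ equals $1$. These two facts read
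$$\chi=\iint_{y<y'}(y'-y)^2h_1h_2\,\mu(y)\mu(y')\,dy\,dy',\qquad 1=\iint_{y<y'}(y'-y)^2h\,\mu(y)\mu(y')\,dy\,dy', \tag{3.3}$$
and they also hold for complex $\boldsymbol u$ in the tube.

*Lower bound.* Take $\boldsymbol u=\boldsymbol a$ normalized, with $a_1,a_2\ge-K\sigma$. The second integrand in (3.3) is the density of a probability measure $\Pi$, and $\chi=\mathbb E_\Pi G$ with $G=h_1h_2/h$. Neither $G$ nor $h$ depends on $u_0$. Changing $u_0$ only tilts $\Pi$ exponentially in $y+y'$, so
$$\Theta=\sigma_0^{-2}\operatorname{Cov}_\Pi(y+y',G).$$

Since $V_j'''>0$, the functions $h_1$ and $h_2$ increase in $y$ and in $y'$. Hence so does $G$.

With $U=-\ln\mu$, the conditional density of $y'$ given $y$ is proportional to
$$(y'-y)^+\,\big(U'(y')-U'(y)\big)^+\,\mu(y').$$
As $U'$ is increasing, these densities have a monotone likelihood ratio. Thus $\mathbb E(y+y'\mid y)$ and $\mathbb E(G\mid y)$ both increase in $y$, and their covariance is non-negative. Therefore
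$$\Theta\ge\sigma_0^{-2}\,\mathbb E_\Pi\operatorname{Cov}(y',G\mid y)=\tfrac12\sigma_0^{-2}\,\mathbb E\big[(y'-y'')\big(G(y,y')-G(y,y'')\big)\big],$$
where $y''$ is a conditionally independent copy of $y'$.

The bracket is non-negative. Restrict it to $y\in[K\sigma,(K+1)\sigma]$ and $y',y''\in[(K+2)\sigma,(K+3)\sigma]$. By Lemma 3.1.3(2), the density of $(y,y',y'')$ is at least $c_K\sigma^{-3}$ on this box.

All the arguments of $V_j''$ are non-negative there. Lemma 2.1.3 gives $h_j\ge c\sigma^{-2}$, hence $\partial G/\partial h_j\ge c$. It also gives $\partial_{y'}h_j\ge c_K\xi_j(a_j)$. So $\partial_{y'}G\ge c_K\Xi(\boldsymbol a)$, and
$$\Theta(\boldsymbol a)\ge c_K\,\Xi(\boldsymbol a). \tag{3.4}$$

*Slow variation.* Now let $\boldsymbol a$ be any normalized real point, and let $|\boldsymbol u-\boldsymbol a|\le\varepsilon\sigma$. Put $h_j^*=V_j''(a_j)$ and $G^*=h_1^*h_2^*/(h_0+h_1^*+h_2^*)$. By Lemma 2.1.3, $|h_j|\le C\sigma^{-2}$ and
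$$|h_j-h_j^*|\le C\sigma\,\Xi(\boldsymbol a)\,e^{C(|y|+|y'|)/\sigma}.$$
Consequently,
$$|h_1h_2-G^*h|\le C\sigma^{-1}\Xi(\boldsymbol a)\,e^{C(|y|+|y'|)/\sigma}.$$

Subtract $G^*$ times the second identity of (3.3) from the first. Lemma 3.1.3(2) gives $|\chi(\boldsymbol u)-G^*|\le C\sigma\,\Xi(\boldsymbol a)$. By Cauchy's inequalities, $|\nabla\Theta|\le C\,\Xi(\boldsymbol a)/\sigma$ on the half-size polydisc.

This holds at every real point, and $\Xi(\boldsymbol a')\le e^{C|\boldsymbol a'-\boldsymbol a|/\sigma}\Xi(\boldsymbol a)$. Lemma 3.1.4(3) with $p=0$ then gives
$$|m(\boldsymbol a)-\Theta(\boldsymbol a)|\le\int_{\gamma^3}|\Theta(\boldsymbol a+\boldsymbol w)-\Theta(\boldsymbol a)|\;|\kappa_0|^{\otimes3}(d\boldsymbol w)\le C\,\Xi(\boldsymbol a)/\sigma .$$
Together with (3.4), this proves the claim. ∎

### 3.3. Positivity in the tails

In this subsection we work along a sequence of parameters with $\sigma\to\infty$. A second parameter $R$ satisfies $R/\sigma\to\infty$. All $o(1)$ terms are uniform over the points under consideration.

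**Definition 3.3.1 (Tame functions).** A function $F$ is *tame* at a real point $\boldsymbol a$ if it is regular at $\boldsymbol a$ and
$$F(\boldsymbol a)\ge e^{-CR^2},\qquad|\nabla\ln F(\boldsymbol a)|\le CR/\sigma^2,\qquad -D_0\ln F(\boldsymbol a)\ge cR/\sigma^2 .$$

The perturbations allowed in (R) preserve tameness. On its polydisc, a tame function satisfies $|F|\ge e^{-CR^2}$. Terms of size $\exp(-e^{cR})$ are therefore negligible with respect to it.

**Lemma 3.3.2 (One Hankel integral).** Fix $\eta>0$ and $i\in\{0,1\}$. Let $F$ be holomorphic on the tube, real at real points, with $|D_iF|\le1$. Suppose that $F$ is tame at every real point within distance $\eta R$ of $\boldsymbol a$.

There is a constant $K$, depending only on the tameness constants, such that $-\mathcal K_iF$ is tame at $\boldsymbol a$ for large $\sigma$ whenever $-D_i\ln F(\boldsymbol a)\ge K/\sigma$.

*Proof.* Let $p_0=-D_i\ln F(\boldsymbol a)$. For $p\in[p_0/2,2p_0]$, put $\boldsymbol b=\boldsymbol a+\ln(1+p)\boldsymbol e_i$. Then $|\boldsymbol b-\boldsymbol a|=o(R)$, and regularity gives $-D_i\ln F(\boldsymbol b)=p_0+O(p/\sigma^2)$. By the intermediate value theorem, we can choose $p$ such that $-D_i\ln F(\boldsymbol b)=p$.

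Let $|\boldsymbol z|\le\varepsilon\sigma/2$, and let $w\in\gamma$ with $\Re w\le\eta R/2$. Along the segment from $\boldsymbol b+\boldsymbol z$ to $\boldsymbol b+\boldsymbol z+w\boldsymbol e_i$, we have
$$-D_i\ln F=p+O\big((1+|w|)/\sigma\big).$$
Since $\sigma p\ge K/2$, it follows that
$$-D_iF(\boldsymbol b+\boldsymbol z+w\boldsymbol e_i)\,e^{pw}=p\,F(\boldsymbol b+\boldsymbol z)\Big(1+O\Big(\frac{1+|w|}K\Big)\Big)\,e^{O((1+|w|)^2/\sigma)} .$$

Insert this in Lemma 3.1.4(3). Because $|D_iF|\le1$, the part $\Re w>\eta R/2$ of the contour contributes $O(\exp(-e^{\eta R/2}))$ to $\mathcal K_iF$. We obtain
$$-\mathcal K_iF(\boldsymbol a+\boldsymbol z)=p\,\omega_p\,F(\boldsymbol b+\boldsymbol z)\,\big(1+O(1/K)+o(1)\big).$$
Here $p\,\omega_p\ge c/\sigma$, and $F$ is tame at $\boldsymbol b$. For $K$ large, (R) concludes. ∎

**Property 3.3.3 (Tails).** Let $\boldsymbol a^\circ$ be real points with $a_2^\circ\le a_1^\circ$ and $v_2(\boldsymbol a^\circ)=-R$. Then $m(\boldsymbol a^\circ)>0$ for all large $\sigma$ along the sequence.

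*Proof.* Set
$$F_2=\mathcal K_2\psi,\qquad F_{12}=-\mathcal K_1F_2,\qquad\text{so that}\qquad m=-\mathcal K_0F_{12}.$$
The derivatives $D_1F_2=\mathcal H_2D_1D_2\psi$ and $D_0F_{12}=-\mathcal H_1\mathcal H_2\Theta$ are bounded by $1$ on the tube. We show that $F_2$, and then $F_{12}$, are tame near $\boldsymbol a^\circ$.

Let $\eta=1/(32A^2)$, and let $\boldsymbol a$ be a real point within distance $2\eta R$ of $\boldsymbol a^\circ$. After normalizing $\boldsymbol a$, we have
$$|a_2+R|\le R/4,\qquad a_2-a_1\le4\eta R,\qquad \frac{a_0}{\sigma_0^2}+V_1'(a_1)+V_2'(a_2)=0 . \tag{3.5}$$
Moreover $0<V_2'(a_2)\le C/\sigma$.

Below, $\boldsymbol u$ denotes a complex point with $|\boldsymbol u-\boldsymbol a|\le\varepsilon\sigma$. We also use that
$$\ell_j(v)\to1\quad\text{when }\Re v/\sigma\to-\infty\text{ and }|\Im v|\le\sigma. \tag{3.6}$$
This follows from (2.1) and from $1-\ell_j(x)\le\mathbb P(Z_j>-x/2)+e^{x/2}$.

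*Step 1: $F_2$ is tame at $\boldsymbol a$.* Let $P=I[\ell_1,g_2]$ and $L_1=I[\ell_1,1]$. By (3.5), the mode of the integrand of $L_1$ is $O(\sigma)$. The mode $\tilde y$ of the integrand of $P$ solves
$$\frac{\tilde y}{\sigma_0^2}+p+\frac{\tilde y+a_2}{\sigma_2^2}=V_2'(a_2),\qquad\text{where } p=V_1'(\tilde y+a_1)-V_1'(a_1).$$
As a function of $\tilde y$, the left side has slope between $\sigma_0^{-2}$ and $3\sigma^{-2}$, and equals $a_2/\sigma_2^2$ at $0$. Hence
$$cR\le\tilde y\le CR,\qquad 0\le p\le CR/\sigma^2,\qquad \tilde y+a_2<0 .$$

By Lemma 3.1.3(1), $P/L_1$ is regular at $\boldsymbol a$, and
$$-\nabla\ln\frac P{L_1}(\boldsymbol a)=\Big(\frac{\tilde y}{\sigma_0^2},\ p,\ \frac{\tilde y+a_2}{\sigma_2^2}\Big)+O(1/\sigma). \tag{3.7}$$
The ratio $P/L_1$ is the average of $g_2(y+a_2)$ under the normalized integrand of $L_1$. By Lemma 3.1.3(2), it is at least $e^{-CR^2}$ at $\boldsymbol a$. So $P/L_1$ is tame at $\boldsymbol a$.

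We now compare $F_2$ with $P/L_1$. If $\ln r\le R/4$ and $|\theta|\le\pi$, then (3.6) and Lemma 3.1.3(2) give
$$L\big(\boldsymbol u+(\ln r+i\theta)\boldsymbol e_2\big)=(1+o(1))\,L_1(\boldsymbol u).$$
For such $r$, it follows that
$$\Delta_2\psi(\boldsymbol u+\boldsymbol e_2\ln r)=-(1+o(1))\,\frac{\Delta_2L(\boldsymbol u+\boldsymbol e_2\ln r)}{L_1(\boldsymbol u)}.$$

For larger $r$, both $\Delta_2\psi$ and $\Delta_2L/L_1$ are $O(\ln r)$. This uses (2.1), the bound $D_2\psi(\boldsymbol a)=O(1/\sigma)$ and the bound on $\nabla^2\psi$. The contribution of these $r$ in Lemma 3.1.4(2) is therefore negligible.

By Lemma 3.1.4(4),
$$\int_0^\infty e^{-r}\Delta_2L\,dr=-P(\boldsymbol u),\qquad \int_0^\infty e^{-r}|\Delta_2L|\,dr\le C\,I[\ell_1,\bar g_2](\Re\boldsymbol u)\le C|P(\boldsymbol u)| .$$
The last inequality uses Lemma 3.1.3(3), which applies because $\tilde y+a_2<0$. The absolute bound lets us take the factor $1+o(1)$ out of the integral. Thus
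$$F_2=(1+o(1))\,P/L_1$$
on the polydisc. By (R), $F_2$ is tame at $\boldsymbol a$ and satisfies (3.7).

*Step 2: $F_{12}$ is tame at $\boldsymbol a$, if $\boldsymbol a$ was taken within distance $\eta R$ of $\boldsymbol a^\circ$.* Let $K$ be given by Lemma 3.3.2 for $F_2$. It depends only on $A$. If $-D_1\ln F_2(\boldsymbol a)\ge K/\sigma$, that lemma gives the claim.

Otherwise, $p\le C/\sigma$ by (3.7). We then compare $F_{12}$ with $\varphi=I[g_1,g_2]$, which is the density of $\boldsymbol Y$ at $(u_0-u_1,u_0-u_2)$. As $F_{12}$ is the Lévy density in logarithmic coordinates, this is a local, bivariate form of the tail equivalence of [7].

We first locate $\boldsymbol a$. Lemma 2.1.3(2) gives $p\ge c\sigma^{-2}\min(\tilde y,\tilde y+a_1)$. Since $\tilde y\ge cR$, we must have $\tilde y+a_1\le C\sigma$. With (3.5), this yields
$$-CR\le a_1\le-cR,\qquad a_0=O(\sigma),\qquad V_1'(\tilde y+a_1)=O(1/\sigma).$$

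Let $\hat y$ be the mode of the integrand of $\varphi$. It equals $-\sum_j\theta_ja_j$, where the weights $\theta_j$ are proportional to $\sigma_j^{-2}$ and sum to $1$. In particular $\theta_j\ge1/(3A^2)$. We claim that
$$\hat y+a_0\ge cR,\qquad \hat y+a_1\le C\sigma,\qquad \hat y+a_2\le-cR . \tag{3.8}$$

- The first inequality follows from $a_1,a_2\le-cR$ and $a_0=O(\sigma)$.
- The third follows from $\hat y+a_2=\theta_0(a_2-a_0)+\theta_1(a_2-a_1)$, from (3.5) and from the choice of $\eta$.
- For the second, suppose that $\hat y+a_1\ge0$. The function $(y+a_0)/\sigma_0^2+(y+a_2)/\sigma_2^2$ is then non-positive at $\hat y$, while at $\tilde y$ it equals $-V_1'(\tilde y+a_1)\ge-C/\sigma$. So $\hat y\le\tilde y+C\sigma$, which suffices.

By (3.8) and $|\boldsymbol a|\le CR$, the function $\varphi$ is tame at $\boldsymbol a$.

Next, Lemma 3.1.4(2) gives
$$F_{12}(\boldsymbol u)=\iint e^{-r_1-r_2}\,\Delta_1\Delta_2\ln L\big(\boldsymbol u+(0,\ln r_1,\ln r_2)\big)\,dr_1\,dr_2 .$$
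Both $\Delta_1\Delta_2\ln L$ and $\Delta_1\Delta_2L$ are bounded. We may therefore neglect the region where $\max(\ln r_1,\ln r_2)>c'R$, for a small constant $c'$. In the remaining region, (3.6) shows that $L=1+o(1)$ for all imaginary shifts of size at most $\pi$ in $u_1$ and $u_2$.

Denote by $L_{\pm\pm}$ the four values of $L$ in the double difference. They satisfy
$$L_{++}L_{--}-L_{+-}L_{-+}=L_{--}\,(L_{++}-L_{+-}-L_{-+}+L_{--})-(L_{+-}-L_{--})(L_{-+}-L_{--}).$$
Since they are all close to $1$, we obtain
$$\Delta_1\Delta_2\ln L=(1+o(1))\,\Delta_1\Delta_2L+O(T_1T_2),$$
where
$$T_j=\int|g_0(y+u_0)|\,|\Delta\ell_j(y+u_j+\ln r_j)|\,dy .$$

We integrate these terms with Lemmas 3.1.4(4) and 3.1.3(3). The latter applies by (3.8), and because $a_1,a_2<a_0$. Let $\varphi_1=I[g_1,1]$ and $\varphi_2=I[1,g_2]$ be the marginal densities. Then
$$\iint e^{-r_1-r_2}\Delta_1\Delta_2L=\varphi(\boldsymbol u),\qquad \iint e^{-r_1-r_2}|\Delta_1\Delta_2L|\le C\,I[\bar g_1,\bar g_2](\Re\boldsymbol u)\le C|\varphi(\boldsymbol u)|,$$
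$$\iint e^{-r_1-r_2}\,T_1T_2\le C\,\varphi_1(\Re\boldsymbol u)\,\varphi_2(\Re\boldsymbol u).$$

It remains to see that $\varphi_1\varphi_2=o(\varphi)$ at $\boldsymbol x=\Re\boldsymbol u$. Put $n_j=-(\hat y+x_j)/\sigma_j^2$, with $\hat y$ now computed at $\boldsymbol x$. Then $(x_0-x_1,x_0-x_2)=\Sigma\boldsymbol n$, and
$$\ln\frac{\varphi_1\varphi_2}{\varphi}(\boldsymbol x)=O(1)-\Sigma_{12}\,n_1n_2-\frac{\Sigma_{12}^2}2\Big(\frac{n_2^2}{\Sigma_{11}}+\frac{n_1^2}{\Sigma_{22}}\Big).$$
By (3.8), $n_1\ge-C/\sigma$ and $\sigma n_2\ge cR/\sigma\to\infty$. The right side is at most $C+C\sigma n_2-c(\sigma n_2)^2$, which tends to $-\infty$.

Hence $F_{12}=(1+o(1))\,\varphi$ on the polydisc, and $F_{12}$ is tame at $\boldsymbol a$.

*Step 3: conclusion.* Tameness gives $-\sigma D_0\ln F_{12}(\boldsymbol a^\circ)\ge cR/\sigma\to\infty$. Lemma 3.3.2 therefore applies to $F_{12}$ with $i=0$. So $m=-\mathcal K_0F_{12}$ is tame at $\boldsymbol a^\circ$, and in particular positive there. ∎

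We can now prove the main result.

*Proof of Theorem 3.1.1.* Suppose that there are parameters with $\sigma\to\infty$, and real points $\boldsymbol a$, such that $m(\boldsymbol a)\le0$. Exchanging the two coordinates if needed, we may assume $a_2\le a_1$, so that $v_2\le v_1$.

Along a subsequence, $v_2/\sigma$ is either bounded below or tends to $-\infty$. The first case contradicts Property 3.2.1, and the second contradicts Property 3.3.3. Hence $m>0$ on $\mathbb R^3$ for large $\sigma$, and Property 3.1.5 concludes. ∎

## 4. Investigation of consequences

### 4.1. Powers of a log-Normal vector

Raising each coordinate to the power $\lambda$ replaces $\Sigma$ by $\lambda^2\Sigma$. The two theorems therefore fit together.

**Property 4.1.1 (Classification up to a power).** Let $\boldsymbol X\sim LN_d(\Sigma)$, and assume that $\Sigma_{ij}\neq\Sigma_{ii}$ for all $i\ne j$. The following statements are equivalent.

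1. $(X_1^\lambda,\dots,X_d^\lambda)\in\mathcal G_d$ for some $\lambda>0$.
2. $(X_1^\lambda,\dots,X_d^\lambda)\in\mathcal G_d$ for all large enough $\lambda$.
3. Each row of $\Sigma$ has at most one non-zero off-diagonal entry, and $0\le\Sigma_{ij}<\Sigma_{ii}$ for all $i\ne j$.

*Proof.* Statement 1 implies statement 3 by Theorem 2.2.1. Under statement 3, the vector splits into independent blocks of size one or two. For large $\lambda$, these are covered by Thorin's theorem [13] and by Theorem 3.1.1. The sum of their Thorin measures gives statement 2, which clearly implies statement 1. ∎

For the pairs covered by Theorem 3.1.1, the convolution root of order $n$ exists and has Thorin measure $\nu/n$. These pairs are weak limits of finite gamma convolutions. On the other hand, $\mathcal G_d$ is weakly closed. A non-singular log-Normal vector in which one coordinate is correlated with two others thus stays at a positive Prokhorov distance from all finite gamma convolutions, whatever the number of factors.

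### 4.2. Some examples

**Example 4.2.1 (Gaussian copulas).** Let $\rho\in(0,1)$. Take $\Sigma_{11}=\Sigma_{22}=\lambda^2$ and $\Sigma_{12}=\rho\lambda^2$. For large $\lambda$, Theorem 3.1.1 gives an element of $\mathcal G_2$ whose copula is exactly Gaussian with correlation $\rho$.

**Example 4.2.2 (A common factor).** Let $Z_0,\dots,Z_3$ be independent, non-degenerate Gaussian variables. The vector $(e^{Z_1},e^{Z_2},e^{Z_3})$ is in $\mathcal G_3$, and $e^{Z_0}$ is in $\mathcal G_1$. By [5], every non-negative linear combination of the coordinates of their product is in $\mathcal G_1$. By Theorem 2.2.1, the product itself is not in $\mathcal G_3$. So Bondesson's product theorem does not extend to $\mathcal G_3$, even for a scalar multiplier.

**Remark 4.2.3.** The numerical example of [10] has unit variances and correlation $1/2$. It satisfies our necessary conditions. It is not known to be covered by Theorem 3.1.1, since we have no numerical value for $\sigma_*(1)$.

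## 5. Conclusion

Thorin's theorem on the log-Normal distribution extends to correlated pairs with large variances, under a condition on the covariance that is sharp up to its boundary. For non-singular vectors, it does not extend to any larger dependent block.

We expect that $LN_2(\Sigma)\in\mathcal G_2$ whenever $0\le\Sigma_{12}\le\min(\Sigma_{11},\Sigma_{22})$, but we have not proved it. The inequality $\Theta\ge0$ of Section 3.2 holds for all positive $\sigma_0,\sigma_1,\sigma_2$. Large variances are needed to keep the zeros of $L$ away from the contours and to pass from $\Theta$ to $m$. The boundary case would require finer estimates, because one of the three factors then degenerates.

## Appendix A. Proofs of auxiliary results

We use two standard facts on one-dimensional log-concave laws with mean $0$ and variance $1$ (see [11]). They have uniformly exponential tails. They form a weakly compact family, on which all moments are continuous.

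**Proof of Lemma 2.1.3.** Clearly $V'>0$. Write $\ell_\tau(v)=g_\tau(v)M(v/\tau^2)$, where
$$M(p)=\int e^{-U(z)}dz,\qquad U(z)=e^z+\frac{z^2}{2\tau^2}-pz .$$
For real $v$, give $z$ the density proportional to $e^{-U}$ with $p=v/\tau^2$. Let $b$ be its standard deviation, and put $\zeta=(z-\mathbb Ez)/b$. Then
$$V''=\tau^{-2}-\tau^{-4}b^2,\qquad V'''=-\tau^{-6}b^3\,\mathbb E\zeta^3 .$$

Let $q(\zeta)=\zeta^2-(\mathbb E\zeta^3)\zeta-1$. This polynomial is orthogonal to affine functions. Its roots $\zeta_-<\zeta_+$ are bounded and satisfy $\zeta_+-\zeta_-\ge2$. The identity $\mathbb E[U'f]=\mathbb E[df/dz]$, applied to $f=\zeta$ and to $f=q$, gives
$$\tau^2V''=b\,\mathbb E[\zeta e^z],\qquad V'''=\tau^{-6}b^4\,\mathbb E[q\,e^z]. \tag{A.1}$$
The first identity shows that $V''>0$, and hence $b<\tau$.

View $e^z$ as a function of $\zeta$, and subtract its chord through $\zeta_-$ and $\zeta_+$. Call $\alpha$ the slope of the chord and $r$ the difference. Then $r$ is strictly convex and vanishes at $\zeta_\pm$, so $qr\ge0$. Hence $\mathbb E[qe^z]=\mathbb E[qr]>0$. This proves point 1.

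At $v=0$, as $\tau\to\infty$, the variable $-z/\tau$ converges with its moments to a half-Normal variable. Thus $\tau V'(0)$, $\tau^2V''(0)$ and $b/\tau$ have positive finite limits. Point 2 follows, since $V''$ is increasing.

We next bound $V'''$ from below. For any law with a density, the roots of $q$ lie strictly between the endpoints of the support. By compactness, there is an absolute $\delta>0$ such that
$$\mathbb P(\zeta\le\zeta_--\delta)\ge\delta,\qquad \mathbb P(\zeta\ge\zeta_++\delta)\ge\delta .$$
Hence $r(\zeta_--\delta)+r(\zeta_++\delta)\le C\,\mathbb E[qr]$. By convexity, $|r|\le C\,\mathbb E[qr]$ on $[\zeta_--\delta,\zeta_++\delta]$. Outside this interval, $|\zeta|\le Cq$. Therefore $\mathbb E|\zeta r|\le C\,\mathbb E[qr]$.

The slope of $e^z$ at $\zeta_-$ is at most $\alpha\cdot2b/(e^{2b}-1)$. So $r(\zeta_--\delta)\ge c\min(1,b)\,\alpha$. Altogether,
$$\mathbb E[\zeta e^z]=\alpha+\mathbb E[\zeta r]\le\frac{C\,\mathbb E[qr]}{\min(1,b)} .$$
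With (A.1) and point 2, we obtain
$$V'''(x)\ge c\,\tau^{-6}b^3\min(1,b)\qquad\text{for }x\ge0 . \tag{A.2}$$

Finally, $|\mathbb Ee^{w\zeta}-1|\le\frac12$ for complex $|w|\le2\varepsilon$, with $\varepsilon$ absolute. Since $b<\tau$, the function $V$ is holomorphic on the disc $|v-x|\le2\varepsilon\tau$ around any real $x$. With $b$ computed at $x$, Cauchy's inequalities give, for $|v-x|\le\varepsilon\tau$,
$$|V''(v)|\le C\tau^{-2},\qquad |V'''(v)|\le C\tau^{-6}b^3,\qquad|V''''(v)|\le C\tau^{-8}b^4 .$$

For $x\ge0$, (A.2) turns the last bound into
$$|V''''(v)|\le C\tau^{-2}\max(1,b)\,\xi(x)\le C\xi(x)/\tau .$$
This gives point 4, and point 3 when $\Re v\ge0$. For $x\le0$, we have $|V'''(v)|\le C\tau^{-3}\le C\xi(0)$, by (A.2) at $0$, where $b\ge c\tau$. ∎

**Proof of Lemma 3.1.3.** On $\mathbb R$, we have $0\le W_j''\le\sigma^{-2}$ and $W_0''=\sigma_0^{-2}$. The mode solves $\sum_jW_j'(y_*+a_j)=0$, and implicit differentiation shows that it is $1$-Lipschitz. The same bounds give the two estimates of point 2 at $\boldsymbol u=\boldsymbol a$. They also give
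$$I(\boldsymbol a)\ge c\sigma\prod_jf_j(y_*+a_j).$$

For $|\boldsymbol z|\le\varepsilon\sigma$, Lemma 2.1.3(3) gives
$$W_j(y+a_j+z_j)=W_j(y+a_j)+z_jW_j'(y_*+a_j)+O\big(\varepsilon(1+|y-y_*|/\sigma)\big).$$
Integrating,
$$I(\boldsymbol a+\boldsymbol z)=I(\boldsymbol a)\exp\Big(-\sum_jz_jW_j'(y_*+a_j)\Big)\,(1+O(\varepsilon)).$$
For small $\varepsilon$, this and Cauchy's inequalities prove points 1 and 2.

For point 3, put $x_j=y_*+a_j$. By log-concavity,
$$f_j(x_j+w)\le f_j(x_j)\,e^{-wW_j'(x_j)},$$
with an additional factor $e^{-w^2/2\sigma_0^2}$ when $j=0$. The function $\bar g_j$ is also log-concave. When $f_j=g_j$ and $x_j\le K\sigma$, it satisfies
$$\bar g_j(x_j+w)\le C_K\,g_j(x_j)\,e^{-wW_j'(x_j)+K|w|/\sigma}.$$
The linear terms cancel in the product. Its integral is therefore at most $C_K\sigma\prod_jf_j(x_j)\le C_KI(\boldsymbol a)$. ∎

**Proof of Lemma 3.1.4.** By Cauchy's theorem, the vertical segment of $\gamma$ can be moved horizontally.

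For point 1, write
$$\mathcal Hf(-\ln x)=\frac1{2\pi i}\int e^{xz}f(\ln z)\,\frac{dz}z$$
along a Hankel contour whose circle has radius less than $t$. Integrating in $x$ gives
$$\frac1{2\pi i}\int \frac{f(\ln z)}{z(t-z)}\,dz,$$
which equals $f(\ln t)/t$ by the residue theorem.

For point 2, integration by parts gives
$$\mathcal Kf(u)=-\frac1{2\pi i}\int_\gamma e^{e^w+w}f(u+w)\,dw .$$
Move the vertical segment to $-\infty$, and substitute $w=\ln r\pm i\pi$.

For point 3, move the segment to $\Re w=\ln(1+p)$. Hankel's formula for $1/\Gamma(1+p)$ shows that $\kappa_p$ has mass $1$. By Stirling's formula,
$$\omega_p^{-1}\le C\sqrt{1+p}\;e^{-(1+p)}.$$
The bound on the half-lines is then immediate. On the segment, use
$$\int_{-\pi}^\pi e^{(1+p)\cos\theta}\,d\theta\le \frac{Ce^{1+p}}{\sqrt{1+p}} .$$

For point 4, $\ell_j(\ln t)/t$ is the Laplace transform of the distribution function of $e^{Z_j}$. By point 1, $\mathcal H\ell_j(u)=\mathbb P(Z_j\le-u)$ for real $u$. Differentiation and analytic continuation give $\mathcal K\ell_j=-g_j$.

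Next, the substitutions $w=z\mp i\pi$ in the integrals defining $\ell_j(v\pm i\pi)$ give
$$\Delta\ell_j(v)=-\frac1{2\pi i}\int_\gamma e^{e^w}g_j(v-w)\,dw .$$
Let $x=\Re v$ and $p=(-x)^+/\sigma_j^2$. By log-concavity of $\bar g_j$,
$$|g_j(v+\ln r-w)|\le C\,\bar g_j(x)\,r^p\,e^{-p\Re w}.$$
Move the segment to $\Re w=\ln(1+p)$, and integrate against $e^{-r}dr$. The result is at most $C\bar g_j(x)$ times the total variation of $\kappa_p$, which is bounded. ∎

## References

1. S. Asmussen, J. L. Jensen and L. Rojas-Nandayapa. On the Laplace transform of the lognormal distribution. *Methodol. Comput. Appl. Probab.* 18 (2016).
2. O. E. Barndorff-Nielsen, M. Maejima and K. Sato. Some classes of multivariate infinitely divisible distributions admitting stochastic integral representations. *Bernoulli* 12 (2006).
3. L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Lecture Notes in Statistics 76, Springer (1992).
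4. L. Bondesson. On univariate and bivariate generalized gamma convolutions. *J. Statist. Plann. Inference* 139 (2009).
5. L. Bondesson. A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. *J. Theoret. Probab.* 28 (2015).
6. R. S. Ellis, J. L. Monroe and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.* 46 (1976).
7. P. Embrechts, C. M. Goldie and N. Veraverbeke. Subexponentiality and infinite divisibility. *Z. Wahrsch. Verw. Gebiete* 49 (1979).
8. L. Gonin, E. Masiello and V. Maume-Deschamps. A kernel approach to multivariate generalized gammas convolutions. arXiv:2609.24681 (2026).
9. O. Laverny. Estimation of high dimensional gamma convolutions through random projections. arXiv:2203.13741 (2022).
10. O. Laverny, E. Masiello, V. Maume-Deschamps and D. Rullière. Estimation of multivariate generalized gamma convolutions through Laguerre expansions. *Electron. J. Stat.* 15 (2021). arXiv:2103.03200.
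11. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).
12. V. Pérez-Abreu and R. Stelzer. Infinitely divisible multivariate and matrix gamma distributions. *J. Multivariate Anal.* 130 (2014).
13. O. Thorin. On the infinite divisibility of the lognormal distribution. *Scand. Actuar. J.* (1977).
14. M. Wang and S. Yin. Powers of generalized gamma convolutions. arXiv:2609.26558 (2026).
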